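\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Elementary Sums-of-Squares for the Optimal Hamiltonian]{An Elementary Sum-of-Squares Decomposition\\ of the Optimal Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of a theorem of Berthier, Carpentier, Rudi and Bach: for a smooth control-affine problem with $p$ controls and a strongly convex cost, the optimal Hamiltonian is a sum of $p$ squares of $C^s$ functions. The proof restricts the Hamiltonian to a segment and integrates its second derivative. One integration leads to the regularity of the optimal controller. A second one shows that the Hamiltonian is a squared length, and Pythagoras' theorem concludes. Neither the implicit function theorem nor the matrix square root is needed, and the statement is unchanged.
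\end{abstract}

\maketitle

\section{Introduction}

The value of an optimal control problem (OCP) can be bounded from below by subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation~\cite{vinter}. Being a subsolution requires a Hamiltonian to be non-negative, and numerical methods certify this by writing it as a sum-of-squares (SoS), either of polynomials~\cite{lasserre} or of elements of a reproducing kernel Hilbert space~\cite{berthier}. To support the second approach, Berthier, Carpentier, Rudi and Bach proved that the optimal Hamiltonian of a smooth control-affine problem is a SoS of smooth functions~\cite[Theorem~1]{berthier}. Besides Taylor's formula, their proof calls on two results: the implicit function theorem, and the existence and smoothness of the square root of a positive definite matrix.

Our contribution is a proof of the full theorem that needs neither result and takes less than a page. It rests on two observations. First, the optimal controller is given from the start, so no equation has to be solved, and strong convexity is enough to differentiate it. Second, Taylor's remainder is an inner product, and any orthonormal basis splits it into squares. The devices involved are classical, and we credit them in Section~\ref{background} after setting the notation. Section~\ref{sos} states the theorem, and Section~\ref{comparison} compares the proofs.

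\section{Background}
\label{background}

We recall the setting of~\cite{berthier}, and then the earlier work on which we draw.

\subsection{The Optimal Hamiltonian}

The state set $\cX\subset\Rr^d$ is compact, the control set $\cU\subset\Rr^p$ is compact and convex, and $\cX_T:=[0,T]\times\cX$. The OCP has dynamics $f:\cX_T\times\cU\to\Rr^d$ and running cost $L:\cX_T\times\cU\to\Rr$. The terminal cost plays no role here. We are given a solution $V^*\in C^1(\cX_T)$ of the HJB equation. In terms of the optimal Hamiltonian
$$H^*(t,x,u):=\frac{\partial V^*}{\partial t}(t,x)+L(t,x,u)+\nabla_x V^*(t,x)^\top f(t,x,u),$$
this equation reads:
\begin{equation}
\forall (t,x)\in\cX_T,\quad \inf_{u\in\cU}H^*(t,x,u)=0. \tag{HJB}\label{hjb}
\end{equation}
The decomposition takes place on the open set $\Omega:=\Omega_1\times\Omega_2$, where
$$\Omega_2:=\Int(\cU),\qquad \Omega_1:=\Int\Big\{(t,x)\in\cX_T~\Big|~\argmin_{u\in\cU}H^*(t,x,u)\subset\Omega_2\Big\}.$$
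As in~\cite{berthier}, the minimum in this definition is understood to be attained, which is automatic when $L$ is continuous in $u$ on $\cU$.\footnote{The theorem is false if an empty $\argmin$ is allowed. Take $\cX=[-1,1]$, $\cU=[0,1]$, $f=0$, $V^*=0$, and $L=(u-x)^2-\min(x,0)^2$ for $u>0$, with $L=1$ at $u=0$. Then $\Omega_1$ would be $(0,T)\times(-1,1)$ and the assumptions would hold for all $s$, but $H^*=L$ is not $C^2$ across $x=0$.}

\subsection{Earlier Decompositions into Smooth Squares}

Factoring the second-order Taylor remainder at a critical point is the classical route to the Morse lemma, where Milnor completes squares one variable at a time~\cite[Lemma~2.2]{milnor}. Rudi, Marteau-Ferey and Bach~\cite{rudi} brought this route to kernel SoS methods, factoring with the matrix square root (see also~\cite[Proposition~4]{lectures}). The proof in~\cite{berthier}, which is the closest to ours, lets the minimizer depend on $(t,x)$. We keep its Taylor expansion around the optimal controller.

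Later work treats manifolds of minimizers. Marteau-Ferey, Bach and Rudi~\cite{marteau} obtain global decompositions under a second-order condition, with more squares in general. Boumal, Criscitiello and Rebjock~\cite[Theorem~1.2]{boumal} use differential topology to obtain as many squares as the codimension, for $C^\infty$ Polyak-{\L}ojasiewicz functions on complete contractible manifolds. In proving their Lemma~A.1, they note that a Cholesky factor can serve in place of the square root. The Gram-Schmidt process used below is the geometric form of this factorization and of Milnor's.

Finally, deducing a Lipschitz bound from strong monotonicity is a standard step in sensitivity analysis, see, \textit{e.g.},~\cite{dafermos}. Passing from such a bound to a derivative is the last step of the usual proof of the implicit function theorem, and the only one that is needed here.

\section{Sum-of-Squares Representations}
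\label{sos}

We start with quadratic costs, for which the construction is explicit, and then turn to the general case.

\subsection{Case 1: Quadratic Control Cost}

Let $f=g(t,x)+B(t,x)u$ and $L=\ell(t,x)+u^\top R_0u$ with $R_0\succ0$, as in the linear quadratic regulator. On $\Omega_1$, the optimal controller is $u^*=-\frac12R_0^{-1}B^\top\nabla_xV^*$, and~\eqref{hjb} gives:
$$H^*=\langle u-u^*,u-u^*\rangle,\qquad\text{with}\quad\langle a,b\rangle:=a^\top R_0\,b.$$
If $(q_j)_{1\leq j\leq p}$ is any orthonormal basis for this inner product, then $H^*=\sum_{j=1}^p\langle u-u^*,q_j\rangle^2$.

\subsection{Case 2: Smooth Strongly Convex Cost}

The same formula holds in general, with an inner product that depends on the point $(t,x,u)$. It yields the following result, which is~\cite[Theorem~1]{berthier}.

\begin{theorem}\label{main}
Let $s\geq1$ be an integer, and suppose that:
\begin{itemize}
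\item the dynamics have the form $f(t,x,u)=g(t,x)+B(t,x)u$;
\item $L$ is twice differentiable in $u$ on $\Omega$, with $\nabla_u^2L\in C^s(\Omega)$ and $\nabla_u^2L\succcurlyeq\rho I$ for some $\rho>0$;
\item $\nabla_uL+B^\top\nabla_xV^*\in C^s(\Omega)$.
\end{itemize}
Then $H^*=\sum_{j=1}^p w_j^2$ on $\Omega$, for some $w_1,\dots,w_p\in C^s(\Omega)$.
\end{theorem}

Appendix~\ref{proof} contains the complete proof, which uses none of the works cited above.

\section{Comparison of the Proofs}
\label{comparison}

\subsection{Steps That Are Removed}

The proof in~\cite{berthier} treats the controller by showing that the minimizer is unique and identifying it with the local solutions supplied by the implicit function theorem. We take an arbitrary selection of minimizers and differentiate it directly. There are no local solutions to construct, and no uniqueness argument is needed.

The squares in~\cite{berthier} come from $R^{1/2}$, where $R$ is the matrix of the Taylor remainder. The usual construction of $R^{1/2}$ is by the spectral theorem. Its smoothness, which is quoted there, needs a separate argument, because eigenvectors need not vary continuously. We never diagonalize, and only take square roots of positive numbers.

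What is left is Taylor's formula in one variable, the chain rule, differentiation under the integral sign, Cramer's rule and the Gram-Schmidt process. The gain is thus in what the proof depends on: the self-contained argument is about as long as the original one is with its two auxiliary theorems left unproved.

\subsection{Steps That Remain}

Our proof has two steps, the regularity of $u^*$ and the splitting of a quadratic form, and both can be read back from the conclusion. Suppose that $\Omega\neq\emptyset$ and $H^*=\|w\|^2$ for a $C^s$ map $w:\Omega\to\Rr^m$. Then $w$ vanishes exactly on the graph of~$u^*$. Let $J$ be its Jacobian in $u$ at a point of this graph. Dividing $H^*(t,x,u^*+\tau\xi)$ by $\tau^2$ and letting $\tau\to0$, for each $\xi\in\Rr^p$, we get:
$$J^\top J=\tfrac12\nabla_u^2L(t,x,u^*(t,x)).$$
So every decomposition factors the Hessian along the graph, and $m\geq p$. When $m=p$, the matrix $J$ is invertible, and $w=0$ is a regular $C^s$ equation for the graph of $u^*$.

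\section*{Conclusion}

The optimal Hamiltonian is the squared length of $u-u^*(t,x)$, measured with an average of the Hessian of the running cost. The functions $w_j$ are the coordinates of this vector in an orthonormal basis, and their smoothness follows from the rules of calculus. Like the original theorem, the result concerns the open set $\Omega$, where the control constraint is inactive, and does not describe the $w_j$ near its boundary.

\appendix
\section{Proof of Theorem~\ref{main}}
\label{proof}

\begin{proof}
Write $y=(t,x)$. Since $f$ is affine in $u$, the assumptions say that $G:=\nabla_uH^*$ and $A:=\nabla_u^2H^*=\nabla_u^2L$ are in $C^s(\Omega)$, with $A\succcurlyeq\rho I$. For each $y\in\Omega_1$, pick any minimizer $u^*(y)\in\Omega_2$. At $(y,u^*(y))$, we have $H^*=0$ by~\eqref{hjb}, and $G=0$ because the minimizer is interior.

For $(y,u)\in\Omega$, let $v:=u-u^*(y)$ and $\phi(\tau):=H^*(y,u^*(y)+\tau v)$ for $\tau\in[0,1]$. This segment lies in the convex set $\Omega_2$, and:
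$$\phi(0)=\phi'(0)=0,\qquad \phi''(\tau)=v^\top A(y,u^*(y)+\tau v)\,v\geq\rho\|v\|^2.$$

\noindent\textit{Integrating once.} We get $\rho\|v\|^2\leq\phi'(1)=v^\top G(y,u)$, hence $\rho\|v\|\leq\|G(y,u)\|$. Fix $y_0\in\Omega_1$, and take $u=u^*(y_0)$ and $y=y_0+h$ with $h\to0$. As $G(y_0,u)=0$, this bound gives $v=O(\|h\|)$, and therefore:
$$0=G(y_0+h,u-v)=D_yG(y_0,u)\,h-A(y_0,u)\,v+o(\|h\|).$$
Since $-v=u^*(y_0+h)-u^*(y_0)$, the map $u^*$ is differentiable at every $y_0\in\Omega_1$, with
$$Du^*(y_0)=-(A^{-1}D_yG)(y_0,u^*(y_0)).$$
By Cramer's rule, $A^{-1}D_yG\in C^{s-1}(\Omega)$. So $u^*\in C^k$ implies $u^*\in C^{k+1}$ for $0\leq k<s$, and $u^*\in C^s(\Omega_1)$.

\medskip
\noindent\textit{Integrating twice.} We get $H^*(y,u)=\phi(1)=\int_0^1(1-\tau)\phi''(\tau)\dd\tau=\langle v,v\rangle$, where
$$\langle a,b\rangle:=\int_0^1(1-\tau)\,a^\top A(y,u^*(y)+\tau v)\,b\dd\tau.$$
This is an inner product on $\Rr^p$, because $A$ is symmetric and positive definite. Its coefficients are $C^s$ in $(y,u)$, being integrals over $[0,1]$ of $C^s$ functions of $(y,u,\tau)$. Orthonormalize the canonical basis $(e_j)_{1\leq j\leq p}$:
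$$r_j:=e_j-\sum_{i<j}\langle e_j,q_i\rangle\,q_i,\qquad q_j:=\frac{r_j}{\sqrt{\langle r_j,r_j\rangle}}.$$
The vector $r_j$ never vanishes, since its $j$-th entry is $1$, so each $q_j$ is in $C^s(\Omega)$ by induction. Hence $w_j:=\langle v,q_j\rangle\in C^s(\Omega)$, and by Pythagoras' theorem:
\[H^*=\langle v,v\rangle=\sum_{j=1}^p w_j^2\quad\text{on }\Omega.\qedhere\]
\end{proof}

\end{document}
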